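\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{note}[theorem]{Note}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\kmax}{K_{\max}}
\newcommand{\kmin}{K_{\min}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ttp}{{\tt p}}
\newcommand{\ttu}{{\tt u}}
\newcommand{\pt}[1]{\par\smallskip\noindent{\bf #1.}\ }
\newcommand{\st}[1]{\par\medskip\noindent{\em #1}\ }

\begin{document}

\title{Serving requests with monotone tokens.\\
Application to a sharp threshold for the\\
$Min/Max$ Kolmogorov complexities}
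\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}\noindent
Ferbus-Zanda and Grigorieff showed that $\kmax$ and $\kmin$ are often much
smaller than Kolmogorov complexity $K$ on every infinite r.e.\ set. We study
how far a separation persists among $\Delta^0_2$ sets. Let $\alpha\in(0,1]$ be
rational and let $X$ be an infinite set with a recursive approximation that
changes $O(x^\alpha)$ times at $x$. We prove that if the three complexities
agree up to a constant on $X$, then $\limsup_{x\in X}K(x)/\log x\leq\alpha$,
and that this bound is attained. We also prove that finding an $n$-bit integer
incompressible for both $\kmin$ and $\kmax$ takes $(2+o(1))\,n$ queries to the
halting problem, whereas $n$ queries suffice for either one alone.

The main tool is combinatorial. For fixed $\kappa>0$ and $C\geq1$ there is
$\eta>0$ such that, for large $N$, sequences of at most $N^{2-\kappa}$ integers
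from $[1,N^C]$ with at most $N$ distinct values can be split on line into
$N^{1-\eta}$ monotone subsequences. The exponent $2$ is optimal.
\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

\subsection{On which sets do $K$, $\kmin$ and $\kmax$ differ?}

\begin{notation}
Logarithms are in base $2$, and $B_n=\{x\in\bbbn:2^n\leq x<2^{n+1}\}$.
We say that $f\eqct g$ on $X$ if $|f-g|$ is bounded on $X$.
Plain Kolmogorov complexity is denoted $K$. Its variants $\kmax$ and $\kmin$ are
obtained when a program describes the largest, respectively the least, of the
integers that it enumerates (cf.\ \S\ref{ss:programs}). We put
$$K_*=\min(\kmin,\kmax),\qquad
I=\{x\geq1: K_*(x)\geq\lfloor\log x\rfloor-1\}.$$
\end{notation}

The complexities $\kmax,\kmin$ are due to Ferbus-Zanda \& Grigorieff
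\cite{FGposets}. For the related complexity of infinite computations, see
Becher, Figueira, Nies \& Picchi \cite{BFNP}.

In \cite{FG}, Ferbus-Zanda \& Grigorieff call a set $Z$
{\em $({\cal C},{\cal D})$-dense} if, for every infinite $X\in{\cal C}$, the set
$X\cap Z$ has an infinite subset in ${\cal D}$. The density is
{\em constructive} if a code for this subset can be computed from a code for
$X$. Let $\phi$ be total recursive, monotone and unbounded. Extending a theorem
of Barzdins, they obtain constructive density of
$$\{x:\kmax(x)<\phi(K(x))\}\quad\mbox{and}\quad\{x:\kmin(x)<\phi(K(x))\}$$
when ${\cal C}$ consists of the $\Sigma^0_1$ sets and the $\Pi^0_1$ sets, the
latter being subject to a growth condition in the case of $\kmin$
(\cite{FG}, \S8.2--8.3; cf.\ also Note \ref{note:min} below).

Their class ${\cal D}$ is larger than ${\cal C}$: it allows bounded
existential quantification over $\Sigma^0_1\wedge\Pi^0_1$ relations. It is
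natural to ask what remains of the separation when ${\cal C}$ is itself such a
class. There is a limit, since the set $I$ is infinite and can be defined from a
boolean combination of r.e.\ relations by one quantifier over words of length at
most $\log x$ (\cite{FG}, \S8.5). No lower bound on the complexity of $I$ is
proved there. We shall see that the length $\log x$ is asymptotically optimal,
even for defining an infinite subset of $I$, and we shall find the exact
threshold for quantifiers of length $\alpha\log x$.

\subsection{A game with monotone tokens}

A program for $\kmax$ behaves like a token that only moves to the right, and a
program for $\kmin$ like one that only moves to the left. Suppose that integers
are requested one after the other, and that a token must be brought to each of
them before the next is known. In \S\ref{s:game}--\ref{s:sparse} we prove the
following (Thm.\ref{thm:token}).

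\begin{quote}\em
For all $\kappa>0$ and $C\geq1$ there is $\eta>0$ such that, for large $N$,
$N^{1-\eta}$ tokens of each kind suffice for all sequences of at most
$N^{2-\kappa}$ requests from $[1,N^C]$ that take at most $N$ distinct values.
\end{quote}

\noindent
The exponent $2$ cannot be improved. Indeed, the sequence $1,2,\ldots,N$
repeated $N$ times has no monotone subsequence of length $2N$, hence needs more
than $N/2$ tokens. (Monotonicity is always meant in the weak sense.)

For sequences known in advance, the statement follows from the theorem of
Erd\H{o}s \& Szekeres, 1935 \cite{ES}. On line partition into monotone
subsequences was considered by Di Stefano, Krause, L\"ubbecke \& Zimmermann,
2008 \cite{DKLZ}, who gave a logarithmic lower bound on the competitive ratio
for permutations.

The closest upper bounds that we know concern the sign preservation game of Qiao
\& Valiant, 2021 \cite{QV}. Dagan et al., 2024 \cite{DDFGKO}, obtain a power
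saving for $N$ requests on $N$ cells. Noarov \cite{Noarov} and Zou \cite{Zou},
2026, go further, and \cite{Zou} also treats few requests on a large board. In
that game a request is charged only if all later requests lie on one side of it,
so those bounds do not by themselves bound the number of tokens. One idea is
common to these works and ours: the two directions can be traded against each
other at constant product (the bias of \cite{DDFGKO}, the weights $w,1/w$ of
\cite{Noarov}).

\subsection{A threshold theorem for Kolmogorov complexities}

For rational $\alpha\in[0,1]$, let $\E_\alpha$ be the class of sets having a
recursive approximation with $O(x^\alpha)$ mind changes at $x$. These are the
sets definable from boolean combinations of r.e.\ relations by bounded
quantifiers of total length $\alpha\log x+O(1)$ (Prop.\ref{p:syntax}).
In \S\ref{s:appli} we derive the following results
(Thm.\ref{thm:queries} and Thm.\ref{thm:threshold}).

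\begin{enumerate}
\item
If $X\in\E_\alpha$ is infinite and $K\eqct\kmin\eqct\kmax$ on $X$, then
$$\limsup_{x\in X}\frac{K(x)}{\log x}\leq\alpha.$$
For each rational $\alpha\in(0,1]$ there is such an $X$ on which all three
complexities are $\eqct\alpha\log x$.
\item
For $\alpha<1$ there is $\beta<1$ such that $\{x:K_*(x)<\beta\log x\}$ is
constructively $(\E_\alpha,\E_\alpha)$-dense. This fails for $\alpha=1$. With
$\kmin$ or $\kmax$ in place of $K_*$, it already fails for $\alpha=0$.
\item
An element of $I\cap B_n$ can be found with $2n+O(1)$ queries to the halting
problem, and $2n-o(n)$ queries are necessary.
\end{enumerate}

\noindent
Thus the search for an integer that is incompressible in both directions needs
twice as many queries as the integer has bits. In each item the examples and
algorithms are easy. The substance lies in showing that they are optimal, which
is what the token game does.

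%======================================================================
\section{Approximations with few mind changes}
%======================================================================

\subsection{$Max$-programs and $Min$-programs}\label{ss:programs}

We recall the definitions of \cite{FGposets,FG}. For a partial function
$F:\{0,1\}^*\to\bbbn$, let $K_F(x)=\min\{|\ttp|:F(\ttp)=x\}$. The class
$Max_{PR}$ consists of the functions $\ttp\mapsto\max_i\varphi(\ttp,i)$ with
$\varphi$ partial recursive. The maximum is taken over the defined values, and
it is undefined if they form an empty or infinite set. The class $Min_{PR}$ is
defined in the same way, with the minimum of a non empty set.

By the invariance theorem (\cite{FG}, \S6.1), each of these classes contains an
$F$ such that $K_F\leq K_G+O(1)$ for every $G$ in the class. These $K_F$ are
$\kmax$ and $\kmin$. After padding the programs for $K$ with a fixed number of
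bits, we may assume $\kmin,\kmax\leq K$. Then $I$ is the set considered in
\cite{FG}, \S8.5.

\begin{notation}
Arguments of the two optimal functions are called {\em $Max$-programs} and
{\em $Min$-programs}. A $Max$-program (resp.\ $Min$-program) {\em points to $x$
at stage $t$} if $x$ is the largest (resp.\ least) value that it has produced
within $t$ steps.
\end{notation}

\noindent
The stages at which a given program points to $x$ form an interval. The program
describes $x$ if and only if this interval is infinite.

\begin{note}\label{note:min}
In \cite{FG} the density results are stated for all total monotone unbounded
$\phi$ in $Min_{PR}$. We quoted them for recursive $\phi$ because the one for
$\kmin$ fails in that generality. The first value produced by a $Min$-program
for $x$ is at least $x$. Hence $\kmin(x)\geq m(x)-c$ for some constant $c$, where
$m(x)=\min_{z\geq x}K(z)$. Since $K(x)\leq x$ for large $x$, the set
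$\{x:\kmin(x)<\phi(K(x))\}$ is finite for $\phi=\max(0,m-c)$. Our proofs do not
use the density results of \cite{FG}.
\end{note}

\subsection{The classes $\E_\alpha$}

From now on, $\alpha$ denotes a rational number in $[0,1]$.

\begin{definition}
\pt1 An {\em approximation} of a set $X$ of positive integers is a uniformly
recursive sequence of sets $(X_t)_{t\in\bbbn}$, with $X_0=\emptyset$, that
converges pointwise to $X$. A {\em change} at $x$ is a stage $t$ such that
$X_t(x)\neq X_{t+1}(x)$. A {\em period} of $x$ is a maximal interval of stages
during which $x\in X_t$.
\pt2 A set is in $\E_\alpha$ if, for some integer $c$, it has an approximation
with at most $cx^\alpha$ changes at each $x$. A {\em code} for the set consists
of $c$ and an index of the approximation.
\end{definition}

\begin{proposition}\label{p:syntax}
The following conditions are equivalent.
\begin{enumerate}
\item[i.] $X\in\E_\alpha$.
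\item[ii.] $X$ is defined by a formula
$Q_1\ttu_1\ldots Q_r\ttu_r\ R(x,\ttu_1,\ldots,\ttu_r)$, where $R$ is a boolean
combination of $\Sigma^0_1$ relations, $Q_i\in\{\exists,\forall\}$ ranges over
binary words of length at most $\mu_i(x)$, the $\mu_i$ are total recursive, and
$\sum_i\mu_i(x)\leq\alpha\log x+O(1)$.
\item[iii.] Condition ii holds with $r=1$, $Q_1=\exists$ and $R$ in
$\Sigma^0_1\wedge\Pi^0_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For i$\,\Rightarrow\,$iii, say that there is an odd number $z\leq cx^\alpha$,
written in binary, such that at least $z$ changes occur at $x$ and $z+1$ changes
do not. The implication iii$\,\Rightarrow\,$ii is trivial. Under ii, membership
of $x$ is a boolean function, computable from $x$, of $O(x^\alpha)$ statements of
type $\Sigma^0_1$. Evaluate it on their truth values at stage $t$. Each of these
values changes at most once, which gives i.
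\end{proof}

\subsection{Pursuing an element}\label{ss:pursuit}

Let $(Y_t)$ be a recursive sequence of subsets of $B_n$ that converges to $Y$.
Its {\em pursuit} is the algorithm that acts as follows at stage $t$: if
$Y_t\neq\emptyset$, and if nothing has been printed yet or the last printed
integer is not in $Y_t$, then print $\min Y_t$.

An integer is printed at most once during each of its periods. So the printed
sequence is finite. If $Y\neq\emptyset$, its last term exists and belongs to $Y$.

%======================================================================
\section{Tokens and masses}\label{s:game}
%======================================================================

A {\em board} is a finite set of integers, whose elements are called
{\em sites}. It is convenient to let the tokens be divisible.

\begin{definition}
\pt1 A {\em configuration of cost $(a,b)$} is a pair $(w^R,w^L)$ of non negative
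real functions on the board, with sums $a$ and $b$. We call them the
{\em $R$-mass} and the {\em $L$-mass}. A site $y$ is {\em covered} if
$w^R(y)\geq1$ or $w^L(y)\geq1$.
\pt2 A {\em move} shifts $R$-mass to the right and $L$-mass to the left.
Formally, it preserves the cost, increases no partial sum
$\sum_{z\leq y}w^R(z)$, and decreases no partial sum $\sum_{z\leq y}w^L(z)$.
\pt3 A {\em strategy} chooses an initial configuration and answers each request
with a move that depends only on the requests received so far. It {\em serves} a
sequence of sites if each of them is covered just after the move that answers it.
\end{definition}

\begin{note}\label{note:basic}
We may always assume that the $R$-mass starts at the left end of the board and
the $L$-mass at the right end. Strategies can be superposed, their costs being
added. They can also be carried along any non decreasing map between boards. In
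particular, a strategy for a board of $N$ sites can be used on any set of at most
$N$ sites of another board.
\end{note}

\begin{proposition}\label{p:round}
A strategy of cost $(a,b)$ yields a strategy with $\lfloor a\rfloor$ indivisible
tokens moving right and $\lfloor b\rfloor$ indivisible tokens moving left, which
has a token on every covered site.
\end{proposition}

\begin{proof}
For each integer $i\in[1,a]$, put the $i$-th right-moving token on the least $y$
such that $\sum_{z\leq y}w^R(z)\geq i$. This position never decreases. If
$w^R(y)\geq1$, then some integer $i$ satisfies
$\sum_{z<y}w^R(z)<i\leq\sum_{z\leq y}w^R(z)$, and token $i$ is on $y$. The same
rule applied to $w^L$ gives positions that never increase.
\end{proof}

%======================================================================
\section{Almost $N^2$ requests on a board of $N$ sites}\label{s:dense}
%======================================================================

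This section contains the main construction. A request at a covered site needs
no move, so we want mass to gather where requests have been frequent. As the
requests shift, earlier gatherings must be undone, and with one-way tokens this
requires a flow through the surrounding sites. We choose a flow that thins the
$R$-mass exactly where it thickens the $L$-mass, and conversely. The
{\em product} of the two densities then loses only at second order from the flow,
while it gains at first order from gathering. We do this at all scales at once.

\begin{notation}
Let $q\geq64$ be a power of $2$ and let $\tau\geq1$ be an integer. Put
$$Q=2^q,\quad M=Q/4,\quad h=Q/q,\quad P=10\,qQ,\quad\eps=Q^{-3},$$
$$D=q\tau,\qquad U=32\,\tau.$$
Eventually $q$ will be a large constant and $\tau$ will tend to infinity.
\end{notation}

\subsection{A tree of counters}

Consider the complete $P$-ary tree of depth $D$. Each node $v$ carries a counter
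$c_v$, initially $0$.

\begin{definition}
\pt1 A node $v$ other than the root is {\em hot} if $c_v\geq M/2$. A leaf is
{\em protected} if its branch, the leaf included, has at least $U$ hot nodes.
\pt2 To {\em tick} $v$ is to add $1$ to $c_v$ and to reset to $0$ the counters of
all proper descendants of $v$.
\pt3 A {\em step} at a leaf $\ell$ begins by ticking $\ell$. Whenever it has just
ticked a node $v$ other than the root, it goes on to tick the parent of $v$ if
$c_v=M$ or if this parent has $h$ hot children. Otherwise it stops.
\pt4 To {\em treat} $\ell$ is to make steps at $\ell$ for as long as $\ell$ is not
protected.
\end{definition}

Between steps, all counters below the root are less than $M$ and every node has
fewer than $h$ hot children. Indeed, ticking $v$ can violate these conditions
only through $c_v$ or through the number of hot children of its parent, and
ticking the parent repairs both. During a step, the same quantities are therefore
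at most $M$ and at most $h$.

\begin{lemma}\label{l:counters}
\pt1 A treatment ends after at most $2M^U$ steps.
\pt2 If, from the initial state, at most
$$m_\tau=\tfrac14\,2^{-D}(Mh)^{D-U}$$
treatments are made, at arbitrary leaves, then the root is never ticked.
\end{lemma}

\begin{proof}
{\em Point 1.} Let $v_0=\ell,v_1,\ldots,v_U$ be the leaf and its successive
ancestors, and imagine making steps at $\ell$ without stopping. Between steps,
the number $z=\sum_{i<U}c_{v_i}M^i$ lies in $[0,M^U)$. A step that does not tick
$v_U$ increases $z$. So one of the first $M^U$ steps ticks $v_U$, and at the end
of that step all counters strictly below $v_U$ are $0$.

From then on, the only nodes strictly below $v_U$ that can be hot are
$v_0,\ldots,v_{U-1}$. As $h\geq2$, each further step adds exactly $1$ to $z$,
until $z=M^U-1$. At that moment $v_0,\ldots,v_{U-1}$ are all hot, so that $\ell$
is protected.

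\st{Point 2.} With each tick of a node $v$ we associate a {\em round} of $v$. It
consists of the steps made at leaves of the subtree of $v$, up to and including
the step containing this tick, and after the last earlier step that ticked $v$ or
an ancestor of $v$ (from the start, if there is none). Distinct rounds of $v$ are
disjoint.

\medskip\noindent{\bf Claim.} {\em Let $v$ have height $j$ and let $u\in\bbbn$.
Suppose that each step of some round of $v$ starts with at most $u$ hot nodes
strictly below $v$ on its branch. Then this round has at least $(Mh/2)^jh^{-u}$
steps.}

\medskip\noindent{\em Proof of Claim.} We argue by induction on $j$. A round has
at least one step, which settles the case $j=0$. Let $j\geq1$. When the round
begins, the children of $v$ have counter $0$, and they are not reset before the
final tick of $v$. So a child whose counter is $c$ just before that tick has had
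$c$ rounds, all contained in the round of $v$. There are two possible reasons for
the final tick.

If $h$ children are hot, then the round contains $hM/2$ disjoint rounds of
children. By induction each has at least $(Mh/2)^{j-1}h^{-u}$ steps.

If some child has counter $M$, then this child was hot at the start of every step
of its last $M/2$ rounds. Hence $u\geq1$, and the induction hypothesis applies to
these rounds with $u-1$. Together they have at least
$$(M/2)(Mh/2)^{j-1}h^{-(u-1)}=(Mh/2)^jh^{-u}$$
steps.\hfill$\Box$ {\em (Claim)}

\medskip\noindent
Treatments make steps only at unprotected leaves. By the Claim, a round of the
root would thus have at least $(Mh/2)^Dh^{-U}$ steps. By Point 1, the total number
of steps is at most $2M^Um_\tau$, which is half that number.
\end{proof}

Until the end of \S\ref{s:dense} we make at most $m_\tau$ treatments. Thus, at all
times, every counter is at most $M$ and every node has at most $h$ hot children.

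\subsection{Two homeomorphisms of the unit interval}

Let $\Lambda(x)=\min(x,1-x)$ on $[0,1]$. For $1\leq i\leq5q$, cut each of the
intervals $[2^{-i-1},2^{-i}]$ and $[1-2^{-i},1-2^{-i-1}]$ into $Q$ closed intervals
of equal length. We get $P$ intervals, called {\em cells}. Their total length is
$1-Q^{-5}$, the function $\Lambda$ is affine on each of them, and
\begin{equation}\label{eq:cell}
|J|\leq\Lambda(x)/Q\qquad\mbox{for every cell $J$ and every $x\in J$.}
\end{equation}
We index the children of a node $v$ by the cells, writing them $vJ$.

For a cell $J=[l,r]$, let
$$\psi_J(x)=\begin{cases}0&\mbox{if }x\leq l,\\ x-l&\mbox{if }l\leq x\leq r,\\
|J|\,(1-x)/(1-r)&\mbox{if }r\leq x.\end{cases}$$
By (\ref{eq:cell}), the slope of $\psi_J$ on $[r,1]$ is at least $-1/Q$. Also
$0\leq\psi_J\leq\Lambda/Q$. On $J$ this is immediate from (\ref{eq:cell}), and for
$x\geq r$ we have both $\psi_J(x)\leq|J|\leq r/Q\leq x/Q$ and
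$\psi_J(x)\leq(1-x)/Q$.

\begin{definition}
Fix a state of the counters.
\pt1 For an inner node $v$, let $\Psi_v$ be the sum of the $\psi_J$ such that $vJ$
is hot, and put
$$g^L_v=\id+\eps c_v\Lambda+\eps\Psi_v,\qquad g^R_v=\id-\eps c_v\Lambda.$$
\pt2 For $\sigma\in\{L,R\}$ define $f^\sigma_v$ from the leaves up. At a leaf,
$f^\sigma_v=\id$. At an inner node,
$$f^\sigma_v=g^\sigma_v\circ\tilde f^\sigma_v.$$
Here $\tilde f^\sigma_v$ is the identity outside the cells and equals
$\iota_J\circ f^\sigma_{vJ}\circ\iota_J^{-1}$ on the cell $J$, where $\iota_J$ is
the increasing affine bijection $[0,1]\to J$.
\pt3 We write $f^L,f^R$ for the two maps at the root.
\end{definition}

Since $h/Q=1/q$, we have $0\leq\Psi_v\leq\Lambda/q$, and the slopes of $\Psi_v$ lie
in $[-1/q,1]$. Hence $g^\sigma_v$ fixes $0$ and $1$, is affine on each cell, and has
all its slopes in $[1/2,2]$. It follows that $g^\sigma_v$, $\tilde f^\sigma_v$ and
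$f^\sigma_v$ are increasing homeomorphisms of $[0,1]$.

\begin{lemma}\label{l:monotone}
A tick decreases no value of $f^L$ and increases no value of $f^R$.
\end{lemma}

\begin{proof}
{\em 1. Displacements.} We claim that $|f^\sigma_v-\id|\leq\eps M$ for every $v$.
This is clear at the leaves. If it holds at the children of $v$, then
(\ref{eq:cell}) gives
$$|\tilde f^\sigma_v-\id|\leq\eps M\Lambda/Q=\eps\Lambda/4.$$
As $g^\sigma_v$ is $2$-Lipschitz, we get
\begin{equation}\label{eq:close}
|f^\sigma_v-g^\sigma_v|\leq\eps\Lambda/2.
\end{equation}
Since $\Lambda\leq1/2$, it follows that
$|f^\sigma_v-\id|\leq\eps(M+1/q+1/2)/2\leq\eps M$. This proves the claim, and
with it (\ref{eq:close}) at every inner node.

\st{2. The ticked node.} Suppose that an inner node $v$ with counter $c$ is ticked.
Before the tick, (\ref{eq:close}) gives
$$f^L_v\leq\id+\eps\,(c+1/q+1/2)\,\Lambda,\qquad
f^R_v\geq\id-\eps\,(c+1/2)\,\Lambda.$$
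After the tick all counters strictly below $v$ are $0$, so that
$$f^L_v=\id+\eps\,(c+1)\,\Lambda,\qquad f^R_v=\id-\eps\,(c+1)\,\Lambda.$$
Thus $f^L_v$ has not decreased and $f^R_v$ has not increased. If $v$ is a leaf, both
maps are unchanged.

\st{3. Its ancestors.} Let $v'$ be a proper ancestor of $v$. The map $g^R_{v'}$ is
unchanged. So is $g^L_{v'}$, except that it gains a non negative term $\eps\psi_J$
if $v=v'J$ has just become hot. Subtrees disjoint from that of $v$ are untouched.
Since the maps $g^\sigma_{v'}$ are increasing, the conclusion of 2 passes from each
node to its parent, and so reaches the root.
\end{proof}

With the leaf $\ell=J_1\ldots J_D$ we associate the segment
$S_\ell=\iota_{J_1}\circ\cdots\circ\iota_{J_D}([0,1])$. These $P^D$ segments have
disjoint interiors and do not depend on the counters. Their total length is
\begin{equation}\label{eq:length}
(1-Q^{-5})^{q\tau}\geq\exp(-2q\tau Q^{-5})\geq\exp(-\eps\tau).
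\end{equation}

\begin{lemma}\label{l:slope}
The maps $f^L$ and $f^R$ are affine on each $S_\ell$. If $\ell$ is protected, then
one of them has slope at least $\exp(2\eps\tau)$ on $S_\ell$.
\end{lemma}

\begin{proof}
The map $\tilde f^\sigma_v$ sends each cell $J$ onto itself, and $g^\sigma_v$ is
affine on $J$. So $f^\sigma$ is affine on $S_\ell$. Its slope is the product, over
the $D$ edges $(v,vJ)$ of the branch of $\ell$, of the slopes of $g^\sigma_v$ on $J$.

Fix such an edge. Let $s=\pm\eps c_v$ be the slope of $\eps c_v\Lambda$ on $J$. Let
$\chi=1$ if $vJ$ is hot and $\chi=0$ otherwise. The slope of $\Psi_v$ on $J$ is at
least $\chi-1/q$. Hence the product of the slopes of $g^R_v$ and $g^L_v$ on $J$ is at
least
\begin{align*}
(1-s)\bigl(1+s+\eps(\chi-1/q)\bigr)
&\geq1+\eps(\chi-1/q)-\eps^2(M^2+M)\\
&\geq1+\eps(\chi-2/q),
\end{align*}
because $\eps(M^2+M)\leq1/Q\leq1/q$. The last expression is at least $\exp(\eps/4)$
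if $\chi=1$, and at least $\exp(-4\eps/q)$ if $\chi=0$.

If $\ell$ is protected, then $\chi=1$ on at least $U$ edges. So the product of the
slopes of $f^L$ and $f^R$ on $S_\ell$ is at least
$$\exp(\eps U/4-4\eps D/q)=\exp(4\eps\tau).$$
One of the two slopes is at least the square root of this number.
\end{proof}

\subsection{The strategy}

\begin{theorem}\label{thm:dense}
For every $\kappa>0$ there is $\eta>0$ such that, for all large $N$, some strategy of
cost $(N^{1-\eta},N^{1-\eta})$ serves all sequences of at most $N^{2-\kappa}$ requests
on a board of $N$ sites.
\end{theorem}

\begin{proof}
{\em 1. Sites.} Fix $q$. Let $\tau\geq1$ be least such that
$$N\leq P^{q\tau}(\exp(\eps\tau)-1),$$
and put $a=P^D$. Into each of the $a$ segments $S_\ell$, pack as many non overlapping
intervals of length $\exp(-2\eps\tau)/a$ as possible. By (\ref{eq:length}), their total
number is at least
$$\sum_\ell\bigl(a\exp(2\eps\tau)\,|S_\ell|-1\bigr)\geq a\,(\exp(\eps\tau)-1)\geq N.$$
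Keep $N$ of them and call them $Z_1,\ldots,Z_N$, from left to right. Choose
$0=x_0<x_1<\cdots<x_N=1$ such that $Z_y\subseteq[x_{y-1},x_y]$ for all $y$.

\st{2. Moves.} With a state of the counters we associate the configuration
$$w^\sigma(y)=a\,\bigl(f^\sigma(x_y)-f^\sigma(x_{y-1})\bigr)
\qquad(\sigma\in\{L,R\},\ 1\leq y\leq N),$$
of cost $(a,a)$. On a request at $y$, we treat the leaf $\ell$ such that
$Z_y\subseteq S_\ell$, and we go to the configuration of the new state.

The partial sums of $w^\sigma$ are the numbers $af^\sigma(x_y)$. By Lemma
\ref{l:monotone}, the change of configuration is therefore a move. After the treatment
$\ell$ is protected. By Lemma \ref{l:slope}, for some $\sigma$ we then have
$$w^\sigma(y)\geq a\exp(2\eps\tau)\,|Z_y|=1.$$
In view of Lemma \ref{l:counters}, the strategy serves all sequences of at most $m_\tau$
requests.

\st{3. Exponents.} For fixed $q$ and $N\to\infty$ we have
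$\log N=\tau\,(q\log P+\eps\log e)+O(1)$. Therefore
$$\frac{\log a}{\log N}\to\frac{q\log P}{q\log P+\eps\log e}<1,\qquad
\frac{\log m_\tau}{\log N}\to\frac{(q-32)\log(Mh)-q}{q\log P+\eps\log e}.$$
Now $\log(Mh)=2q-2-\log q$ and $\log P=q+\log(10q)$. So the second limit tends to $2$ as
$q\to\infty$. Choose $q$ such that it exceeds $2-\kappa$, and then $\eta>0$ such that
$1-\eta$ exceeds the first limit.
\end{proof}

%======================================================================
\section{Sites that are not known in advance}\label{s:sparse}
%======================================================================

Theorem \ref{thm:dense} is enough to compare $K_*$ with $\log$. To compare it with $K$,
we must play on the integers of a given complexity. These are scattered over a larger
board and are only discovered during the game.

\subsection{Pairwise distinct requests}

\begin{definition}
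A {\em strategy with signals} may flag a request when it receives it. After each move it
must cover all sites requested from the last flagged request on, or all requested sites
if no request has been flagged yet.
\end{definition}

The next proof combines the trade-off between directions mentioned in the introduction
with a binary search that can backtrack, as in Feige, Raghavan, Peleg \& Upfal, 1994
\cite{FRPU}.

\begin{lemma}\label{l:distinct}
Let $d\geq1$ be an integer, $T=96\,(6d+144)$ and $\lambda=95/96$. Let $s\geq1$ and
$j,r\geq0$ be integers, and let $a,b>0$ satisfy
$$\sqrt{ab}\geq2^r(\lambda T)^js.$$
On a board of at most $2^{dr}$ sites, some strategy with signals of cost $(a,b)$ serves
all sequences of at most $sT^j$ pairwise distinct requests, and flags fewer than $(3T)^j$
of them.
\end{lemma}

\begin{proof}
We argue by induction on $j$. If $j=0$ then $\max(a,b)\geq s$, and each request gets a unit
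of mass of its own. If $r=0$ there is one site, and it is always covered. No flag is needed
in these cases. Now let $j,r\geq1$. By Note \ref{note:basic} we may assume that the board is
an interval of exactly $2^{dr}$ sites.

\st{1. Batches.} Put $a'=a/(\lambda T)$ and $b'=b/(\lambda T)$. A {\em batch} is a copy of the
strategy for $j-1$, run on some subinterval with its own mass. It is {\em full} once it has
served $sT^{j-1}$ requests. By induction, a batch can be run with any of the costs
$$(a',b'),\qquad(\tfrac32a',\tfrac23b'),\qquad(\tfrac23a',\tfrac32b').$$
On a subinterval of at most $2^{d(r-1)}$ sites, it can also be run with cost $(a'/2,b'/2)$.

Mass that has not been used yet is called {\em fresh}. It waits at the appropriate end of the
board, from which it can reach any subinterval. When a batch is {\em closed}, it receives no
more requests and its mass stays in place.

\st{2. Phases.} We maintain an interval $V$ obtained from the board by at most $d$ halvings.
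The number of halvings is its {\em depth}. Initially $V$ is the whole board. The {\em regions}
are the part of the board to the left of $V$, the part to the right of $V$, and the two halves
of $V$. At depth $d$, the two halves are replaced by the single region $V$.

Each request goes to the open batch of its region. If there is none, a new batch is opened on
that region. A batch is closed as soon as it is full. A {\em phase} ends when one region has
produced $36$ full batches during this phase. All open batches are then closed, and $V$ is
updated according to that region.
\begin{itemize}
\item {\em Descent.} If the region is a half of $V$, it becomes the new $V$. Its $36$ full
batches form its {\em stock}. What is left of the stock of the old $V$ is kept for our return.
\item {\em Ascent.} If the region lies outside $V$, the stock of $V$ is abandoned and $V$ is
replaced by the interval of which it is a half.
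\item {\em Stay.} If the region is $V$ itself, then $V$ is unchanged.
\end{itemize}

\st{3. Supplying the batches.} A batch opened inside $V$ gets fresh mass $(a',b')$ if the depth
is less than $d$, and fresh mass $(a'/2,b'/2)$ at depth $d$. In particular, every batch that
enters a stock has mass $(a',b')$.

Consider a batch opened to the right of $V$. If some batch in the stock of $V$ still has its
$R$-mass, we take that mass, which lies in $V$ and so can be moved to the new batch. We add
fresh mass $(\frac12a',\frac23b')$, and run the new batch with cost $(\frac32a',\frac23b')$.
If there is no such batch in the stock, we supply fresh mass $(a',b')$. To the left of $V$ we
proceed symmetrically, reusing $L$-mass from the stock.

Give a batch the {\em price} $2/3$ if it reuses mass, $1/2$ if it is opened inside $V$ at depth
$d$, and $1$ otherwise. A batch of price $\pi$ needs fresh mass at most $(\pi a',\pi b')$. So
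it suffices to show that the total price never exceeds $\lambda T$.

\st{4. The total price.} Let $p$ be the number of finished phases and $F$ the number of full
batches in these phases. There are at most four regions. So a phase opens at most $144$ batches,
and a finished phase has at most $3$ batches that are not full. Hence $36p\leq F\leq144p$ and
$F\leq T$, and the number of batches opened so far is at most
$$F+3p+144\leq2T.$$

Compare the total price with this number of batches. Each stay saves $36/2=18$. In a phase that
ends with an ascent, $36$ batches are opened on the same side of $V$. By the end of that phase,
the mass of the corresponding kind has been taken from all $36$ batches of the stock of $V$,
either during this phase or earlier. This stock, which is now abandoned, has thus saved at least
$36/3=12$.

The number of descents exceeds the number of ascents by at most $d$. So at least $(p-d)/2$
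phases end with a stay or an ascent, and the total price is at most
$$F+3p+144-6(p-d)=F-3p+\frac T{96}\leq\frac{47}{48}\,F+\frac T{96}\leq\lambda T.$$

\st{5. Signals.} We flag a request if it opens a batch or if its batch flags it. Mass is taken
from a closed batch only when another batch is opened. So each site requested from the last flag
on is still covered by the mass of the batch that served it. Each batch accounts for at most
$(3T)^{j-1}$ flags, its opening included. The total is at most $2T(3T)^{j-1}<(3T)^j$.
\end{proof}

\subsection{The token theorem}

\begin{theorem}[Token theorem]\label{thm:token}
For all $\kappa>0$ and $C\geq1$ there is $\eta>0$ with the following property. For all large $N$,
on a board of at most $N^C$ sites, some strategy of cost $(N^{1-\eta},N^{1-\eta})$ serves all
sequences of at most $N^{2-\kappa}$ requests that take at most $N$ distinct values.
\end{theorem}

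\begin{proof}
Let $\eta_0\in(0,1)$ be given by Thm.\ref{thm:dense} for $\kappa$. Since $T$ is linear in $d$ in
Lemma \ref{l:distinct}, we can fix $d$ so large that
$$\frac Cd<\gamma,\qquad\mbox{where }\ \gamma=\frac{\eta_0\log(1/\lambda)}{2\log(3T)}.$$
Put
$$j=\Bigl\lfloor\frac{\eta_0\log N}{2\log(3T)}\Bigr\rfloor,\qquad
r=\Bigl\lceil\frac{C\log N}d\Bigr\rceil,\qquad s=\lceil N/T^j\rceil.$$
Then $(3T)^j\leq N^{\eta_0/2}$ and $N\leq sT^j\leq2N$.

Give the first request at each site to the strategy of Lemma \ref{l:distinct}, with
$$a=b=2^r\lambda^jsT^j=O(N^{1+C/d-\gamma}).$$
Each time it flags a request, start a new copy of the strategy of Thm.\ref{thm:dense}, with fresh
mass, on the set of all sites requested so far. This set has at most $N$ elements.

Consider a repeated request. If its site belongs to the set of the latest copy, that copy serves
it. Otherwise no flag has occurred since the first request at this site, so the site is still
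covered by the strategy of Lemma \ref{l:distinct}.

There are fewer than $N^{\eta_0/2}$ copies. Hence the total mass of each kind is
$O(N^{1+C/d-\gamma}+N^{1-\eta_0/2})$, and both exponents are less than $1$.
\end{proof}

%======================================================================
\section{Application to the $Min/Max$ Kolmogorov complexities}\label{s:appli}
%======================================================================

\subsection{From tokens to programs}

Deriving complexity bounds from a winning strategy is a standard method, cf.\ Muchnik, Mezhirov,
Shen \& Vereshchagin \cite{MMSV}. Let $({\cal A}_i)_{i\in\bbbn}$ be an acceptable enumeration of
the algorithms that, on input $(n,k)$, print a sequence of integers. They need not halt after
printing their last term.

\begin{lemma}\label{l:transfer}
For every rational $\kappa\in(0,1)$ and every integer $C\geq1$, there are a rational $\eta\in(0,1)$
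and a constant $c$ with the following property. Suppose that $n\leq Ck$ and that ${\cal A}_i(n,k)$
prints a non empty sequence of at most $2^{(2-\kappa)k}$ elements of $B_n$, with at most $2^k$
distinct values. Then its last term $y$ satisfies
$$K_*(y)\leq(1-\eta)\,k+i+c.$$
\end{lemma}

\begin{proof}
Apply Thm.\ref{thm:token} with $N=2^k$ on the board $B_n$, and then Prop.\ref{p:round}. We get a
rational $\eta_1\in(0,1)$ and an integer $k_0$ such that, for $k\geq k_0$, some strategy with $2^l$
indivisible tokens of each kind serves all the sequences in question, where
$l=\lceil(1-\eta_1)k\rceil$. This game is finite, so such a strategy can be found from $(n,k)$ by
exhaustive search.

Let $\ttp$ consist of $0^i1$, self-delimiting codes of $n$ and $k$, and an $l$-bit token number.
Define $\varphi^R(\ttp,m)$ as follows: find the strategy, wait until ${\cal A}_i(n,k)$ has printed $m$
terms, let the strategy serve them, and output the position of the right-moving token with that number.
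Define $\varphi^L$ in the same way from the left-moving tokens. Both functions are partial recursive.
Under our hypotheses, $\max_m\varphi^R(\ttp,m)$ and $\min_m\varphi^L(\ttp,m)$ are the final positions of
the two tokens.

Some token ends on $y$. By the invariance theorem,
$$K_*(y)\leq i+l+O(\log(k+2)),$$
with a constant that does not depend on $i$. Take $\eta=\eta_1/2$. The cases $k<k_0$ concern finitely many
$y$ and are absorbed in $c$.
\end{proof}

\subsection{Sets on which compression fails}

\begin{proposition}\label{p:collapse}
If $0<\alpha\leq1$, there is $X\in\E_\alpha$ that meets every $B_n$ and on which
$$K\eqct\kmin\eqct\kmax\eqct\alpha\log.$$
For $\alpha=1$ one can take $X=I$.
\end{proposition}

\begin{proof}
Let $k_n=\lfloor\alpha n\rfloor$ and
$$X=\bigcup_n\,\{x:2^n\leq x<2^n+2^{k_n}\ \wedge\ K_*(x)\geq k_n-1\}.$$
Counting both kinds, there are fewer than $2^{k_n}$ programs of length less than $k_n-1$. So $X$ meets
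$B_n$. At a stage $t\geq1$, guess that an $x$ in the above range belongs to $X$ if none of these programs
points to it. Each program causes at most two changes at $x$, whence $X\in\E_\alpha$.

The word of length $k_n$ that represents $x-2^n$ determines $n$ up to $\lceil1/\alpha\rceil$ possibilities.
Thus $k_n-1\leq K_*(x)\leq K(x)\leq k_n+O(1)$ on $X\cap B_n$.
\end{proof}

\begin{proposition}\label{p:marker}
\pt1 There is an infinite $\Sigma^0_1\wedge\Pi^0_1$ set on which $\kmax(x)\geq\lfloor\log x\rfloor$. The same
holds for $\kmin$.
\pt2 There is an infinite set in $\E_\alpha$ on which $K_*(x)\geq\frac{1+\alpha}2\log x-O(1)$.
\end{proposition}

\begin{proof}
For each $n$ we choose a finite sequence in $B_n$ and a finite set $\Gamma$ of programs. A marker starts on
the first term. It advances by one term at each stage at which a program of $\Gamma$ points to the marked
integer.

The terms at which a given $Max$-program causes an advance form a non decreasing subsequence. For a
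$Min$-program they form a non increasing one. If this allows fewer advances than there are terms, then the
marker comes to rest on an integer that no program of $\Gamma$ describes. Our set consists of these final
integers, one for each $n$. The marker positions approximate it, with at most two changes at $x$ for each
occurrence of $x$ in the sequence.

\st{Point 1.} List $B_n$ in decreasing order, and let $\Gamma$ consist of the $2^n-1$ $Max$-programs of length
less than $n$. Each causes at most one advance. The resulting set consists of the integers that the marker
reaches and never leaves, so it is $\Sigma^0_1\wedge\Pi^0_1$. For $\kmin$, reverse the order.

\st{Point 2.} Let $l=\lfloor(1+\alpha)n/2\rfloor$, $G=2^l$ and $g=2^{n-l}$. List the $G^2$ integers
$$2^n+jg+(i\bmod g)\qquad(0\leq i,j<G)$$
in the lexicographic order of $(i,j)$. Each integer occurs at most $\lceil G/g\rceil\leq2^{\alpha n}$ times.
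Along a monotone subsequence both $i$ and $j$ are monotone, so its length is less than $2G$. Let $\Gamma$
consist of the programs of both kinds of length less than $l-2$. There are at most $G/2$ of them, so they cause
fewer than $G^2$ advances.
\end{proof}

\subsection{Queries to the halting problem}

\begin{theorem}\label{thm:queries}
Consider machines with input $n$ and oracle $\emptyset'$, whose queries may be adaptive and of any size.
\pt1 With $n$ queries one can find $y\in B_n$ such that $\kmax(y)\geq n$. The same holds for $\kmin$.
\pt2 With $2n+O(1)$ queries one can find $y\in B_n$ such that $K_*(y)\geq n-1$.
\pt3 For every $\kappa>0$ there is $\eta>0$ such that, for every machine and all large enough $n$, if the machine
outputs $y\in B_n$ after at most $(2-\kappa)n$ queries, then $K_*(y)\leq(1-\eta)n$.

\smallskip\noindent
In particular, a machine that finds for every $n$ some $y\in B_n$ with $K_*(y)\geq n-o(n)$ makes at least
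$2n-o(n)$ queries.
\end{theorem}

\begin{proof}
We use the classical correspondence between queries and mind changes, cf.\ Beigel, Gasarch, Gill \& Owings, 1993
\cite{BGGO}.

\st{Points 1 and 2.} The marker of Prop.\ref{p:marker}, Point 1, advances fewer than $2^n$ times. The statement
that it advances at least $z$ times is $\Sigma^0_1$. So binary search finds the number of advances, and hence the
final position, with $n$ queries.

Similarly, the approximation of $I$ in Prop.\ref{p:collapse} makes $O(4^n)$ changes in all on $B_n$. We find their
number with $2n+O(1)$ queries and wait until they have all occurred. We then know the non empty set $I\cap B_n$.

\st{Point 3.} We may assume that $\kappa$ is a rational in $(0,1)$. At stage $t$, run the machine for $t$ steps,
using as oracle the part of $\emptyset'$ enumerated so far. Call the run {\em valid} if it halts with output in
$B_n$ after at most $(2-\kappa)n$ queries. Print the output of the first valid run, and of every valid run whose
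word of oracle answers differs from that of the previous valid run.

Of two distinct such words, neither is a prefix of the other. At their first difference the same query was asked,
and its answer went from $0$ to $1$. So the words increase lexicographically, and at most $2^{(2-\kappa)n}$ terms
are printed. If the run with the true oracle is valid, its output is the last term. We conclude by Lemma
\ref{l:transfer} with $k=n$ and $C=1$, halving $\eta$ to absorb the constants.
\end{proof}

\subsection{The threshold theorem}

\begin{theorem}[Threshold theorem]\label{thm:threshold}
Let $\alpha\in[0,1]$ be rational.
\pt1 If $\alpha<\theta\leq1$, there is $\eta>0$, depending only on $\alpha$ and $\theta$, with the following property.
For every $X\in\E_\alpha$ and every large enough $x\in X$ such that $K(x)\geq\theta\log x$, some $y\in X$ of the same
binary length satisfies
$$K(y)=K(x)\qquad\mbox{and}\qquad K_*(y)\leq(1-\eta)\,K(y).$$
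\pt2 If $X\in\E_\alpha$ is infinite and $K\eqct\kmin\eqct\kmax$ on $X$, then
$$\limsup_{x\in X}\frac{K(x)}{\log x}\leq\alpha.$$
For $\alpha>0$, this bound is attained by some such $X$.
\pt3 If $\alpha<1$, there is $\beta<1$ such that $\{x:K_*(x)<\beta\log x\}$ is constructively
$(\E_\alpha,\E_\alpha)$-dense. No $\beta<(1+\alpha)/2$ has this property.
\pt4 The set $I$ is in $\E_1$. If $\alpha<1$, no infinite subset of $I$ is in $\E_\alpha$. Equivalently, none has a
definition as in Prop.\ref{p:syntax} with quantifiers of total length $\alpha\log x+O(1)$.
\end{theorem}

\begin{proof}
{\em Point 1.} Fix a rational $\kappa$ with $0<\kappa<1-\alpha/\theta$, and let $C=\lceil1/\theta\rceil$. Let $K^t(y)$ be
the length of the shortest ordinary program for $y$ found by stage $t$, or $\infty$ if none has been found. On input
$(n,k)$, run the pursuit (cf.\ \S\ref{ss:pursuit}) of
$$Y_t=\{y\in X_t\cap B_n:K^t(y)=k\}.$$
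Every printed integer has a program of length $k$, so at most $2^k$ distinct values are printed. The stages at which
$K^t(y)=k$ form an interval, so $y$ has no more periods for $(Y_t)$ than for $(X_t)$. Hence the printed sequence has length
$O(2^{k+\alpha n})$.

Let $x\in X\cap B_n$ be large, and suppose that $k=K(x)\geq\theta\log x$. Then $n\leq k/\theta\leq Ck$, and the length of
the sequence is
$$O(2^{(1+\alpha/\theta)k})\leq2^{(2-\kappa)k}.$$
The limit of $(Y_t)$ contains $x$. So the last printed term $y$ lies in $X\cap B_n$ and satisfies $K(y)=k$. Lemma
\ref{l:transfer} gives the bound on $K_*(y)$, after halving $\eta$ to absorb the constants.

\st{Point 2.} As $K\leq\log+O(1)$, the upper limit is at most $1$. If it exceeded $\alpha$, then Point 1, applied with some
$\theta$ strictly between these two numbers, would show that $K-K_*$ is unbounded on $X$. The bound is attained by
Prop.\ref{p:collapse}.

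\st{Point 3.} Let $\eta,c$ be given by Lemma \ref{l:transfer} for $\kappa=(1-\alpha)/2$ and $C=1$, and put $\beta=1-\eta/2$.
From a code of $X$, with constant $c_X$, compute an index $i$ such that ${\cal A}_i(n,k)$ is the pursuit of $(X_t\cap B_n)$.
Also compute $n_0$ such that, for all $n\geq n_0$,
$$c_X\,2^{n+\alpha(n+1)}\leq2^{(2-\kappa)n}\qquad\mbox{and}\qquad(1-\eta)n+i+c<\beta n.$$
Let $Y$ be the set of last printed terms, for all $n\geq n_0$ such that $X$ meets $B_n$. Then $Y\subseteq X$, and $Y$ is
infinite if $X$ is. By Lemma \ref{l:transfer} with $k=n$, we have $K_*(y)<\beta\log y$ on $Y$.

To approximate $Y$, guess at stage $t$ that $y\in B_n$ belongs to $Y$ if $n\geq n_0$, $y\in X_t$, and $y$ is the last term
printed so far for $n$. Each period of $y$ for this approximation is a final segment of a period of $y$ for $(X_t)$. So it has
no more changes than $(X_t)$, and we have computed an $\E_\alpha$-code for $Y$.

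The last assertion follows from Prop.\ref{p:marker}, Point 2.

\st{Point 4.} The set $I$ is in $\E_1$ by Prop.\ref{p:collapse}. For $\beta<1$, it has finite intersection with
$\{x:K_*(x)<\beta\log x\}$. Now apply Point 3 and Prop.\ref{p:syntax}.
\end{proof}

\begin{remark}
\pt1 Proposition \ref{p:marker} explains the form of Point 3. On $\E_0$, the class of boolean combinations of r.e.\ sets, it is
already impossible to prescribe which of $\kmin,\kmax$ is small. It is also impossible there to replace $\beta\log$ by an
arbitrarily slow function, as \cite{FG} does on r.e.\ sets.
\pt2 The proofs relativize. The token strategies involve no oracle, so $\eta$ and $\beta$ do not depend on it. In particular,
both theorems of this section hold at each level
$K^{\emptyset^{(m)}},\kmin^{\emptyset^{(m)}},\kmax^{\emptyset^{(m)}}$ of the hierarchy of \cite{FG}, with approximations
recursive in $\emptyset^{(m)}$ and queries to $\emptyset^{(m+1)}$.
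\pt3 The thresholds are exact, but the savings $\eta$ that we obtain are very small. We have not determined the best $\beta$ in
Point 3, nor the order of the term $o(n)$ in Thm.\ref{thm:queries}.
\end{remark}

\end{document}
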